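# One Minimax Predictor for All Bregman Losses from Labels in an Unobserved Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a real label from a domain that has no labeled examples, using labeled examples from a second domain and unlabeled pairs from both. No conditional independence or agreement between the domains is assumed. We prove that one predictor minimizes the worst-case risk for all Bregman losses at once. These include the squared error, the logarithmic loss and every cost-sensitive binary classification error. We then give an algorithm that learns a deterministic predictor of this kind relative to arbitrary hypothesis classes of dimension $d$. It optimizes over one domain at a time, and its error with $n$ examples per training set is of order $\sqrt{(d+\log^4 n)/n}$, against a lower bound of order $\sqrt{d/n}$. Finally, for any number of domains observed in pairs, we determine exactly which arrangements of training sets admit such a predictor.

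**Keywords:** minimax estimation, partial knowledge, shared-representation learning, omniprediction, submodularity.

## 1. Introduction

Labels are often attached to one kind of data while predictions are needed from another. A lip reader may have to be trained from transcribed audio, an image classifier from labeled text, or a cheap screening test from studies that recorded only an expensive one. In each case unlabeled pairs are plentiful, and one hopes to carry the labels across them.

The difficulty is that the test features $X_1$ and the label $Y$ are never seen together. Even unlimited data reveal only the distributions of $(X_1,X_2)$ and $(X_2,Y)$. Michaeli and Eldar [19] and Michaeli, Eldar and Sapiro [20] proposed to design for the worst joint distribution consistent with what is known. For the squared error, with $\mathbb E[Y|X_2]$ and $\mathbb E[Y^2]$ known, they showed that the worst-case *regret* is minimized by

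$$\rho_{\rm S}(X_1)=\mathbb E\big[\mathbb E[Y|X_2]\,\big|\,X_1\big]. \tag{1}$$

They left the minimization of the worst-case error open. The same formula now serves as a model of zero-shot prediction, with guarantees that depend on approximate conditional independence of $X_1$ and $Y$ given $X_2$ [18]. The two training sets cannot verify that property.

A further difficulty concerns the loss. In supervised learning the regression function is optimal for every Bregman loss, so one can fit it once and threshold it later. The classification experiments of [20] use minimax regressors in this way. Minimax solutions, however, generally depend on the loss, since the least favorable distribution maximizes an entropy specific to that loss [6, 11]. Indeed, thresholding (1) can be worse than the minimax decision by an arbitrarily large factor. Does the regression function have a worst-case counterpart, and can it be learned?

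In this paper we answer both questions affirmatively. Over all joint distributions with the two given marginals, one predictor and one distribution form a saddle point for every Bregman loss (Theorem 1). The worst-case risk is given exactly by a disagreement criterion between the domains (Theorem 2). A deterministic predictor that nearly minimizes this criterion for all losses can be learned at essentially the rate of supervised classification (Theorems 3 and 4). We also find the limits of the phenomenon (Theorem 5). For binary labels it extends to any graph of training sets with exactly one chordless path from the test domain to the label, and to no other. For real labels that path must have at most two edges.

Several related settings have been studied. Cross and Manski [4] described the regression functions compatible with two overlapping marginals, using the stacked couplings that we also use. Awasthi, Jung and Morgenstern [1] approximate a robust join of two data sets for a fixed loss. Liang et al. [15] bound multi-modal interactions from pairwise marginals. Co-training and multi-view regression [2, 14, 23] encourage agreement between domains, on the assumption that good predictors agree. Here the agreement penalty is derived from the worst-case analysis.

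Simultaneous optimality is known elsewhere: for least favorable pairs of capacities [12], optimal flows and polymatroid bases [8, 17], and isotonic regression [13]. Theorem 1 has the same underlying mechanism, which we identify in the cross-domain problem. We give a direct proof.

Closest to our learning result is *omniprediction* [10], which seeks one predictor for many losses from labeled examples in the test domain. Near-optimal rates are known there for randomized [22] and deterministic [9, 21] predictors. We borrow from Gibbs and Tibshirani [9] the plan of fitting one rule per threshold and merging the rules. Their risks are additive over test points. Ours are worst-case risks, and the criterion that controls them couples two domains and is only submodular. Our main technical tool is a merging lemma for submodular functions known through noisy values. To our knowledge, no earlier result gives minimax guarantees for all these losses without labels in the test domain.

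Section 2 describes the data, and Section 3 formulates the minimax problem. Section 4 solves it for known marginals, and Section 5 treats finite training sets. Section 6 considers more domains. The proofs are in the appendices.

## 2. Problem Formulation

Capital letters $X_1,X_2,Y$ denote random variables. The features take values in Euclidean spaces, and $Y$ is real with $\mathbb E[Y^2]<\infty$. We write $x_+=\max\{x,0\}$ and $\mathbb 1\{\cdot\}$ for an indicator. Functions are measurable, and uniqueness is understood almost surely. Function classes satisfy the usual measurability conditions.

We are given two independent training sets:

1. $U$ independent unlabeled pairs drawn from $F_{X_1X_2}$;
2. $L$ independent labeled examples drawn from $F_{X_2Y}$.

Both distributions are marginals of an unknown joint distribution. At test time only $X_1$ is observed, so a predictor is a real function $\rho(X_1)$. This is the shared-representation setting of [20].

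## 3. Estimation Theoretic Formulation

### 3.1 Losses

For a threshold $\theta$, the elementary loss of predicting $a$ when the label is $y$ is

$$\ell_\theta(y,a)=(y-\theta)_++(\theta-y)\,\mathbb 1\{a>\theta\}. \tag{2}$$

It equals $|y-\theta|$ when $a$ and $y$ are on opposite sides of $\theta$, and zero otherwise. For a $\sigma$-finite nonnegative measure $\lambda$, put $\ell_\lambda=\int\ell_\theta\,\lambda(d\theta)$.

If $\phi$ is convex with left derivative $\phi'$, then the Bregman loss $\phi(y)-\phi(a)-\phi'(a)(y-a)$ equals $\ell_\lambda$ with $\lambda=d\phi'$ [5]. The squared error corresponds to $\lambda=2\,d\theta$. For $Y\in\{0,1\}$, the logarithmic loss corresponds to $d\theta/(\theta(1-\theta))$ on $(0,1)$, and the classification error is $2\ell_{1/2}$.

### 3.2 Statistical Knowledge

Let $\mathcal F$ be the set of distributions $Q$ of $(X_1,X_2,Y)$ with marginals $F_{X_1X_2}$ and $F_{X_2Y}$. These are exactly the distributions that unlimited training data cannot rule out. The class used in [20] is larger, because it retains from $F_{X_2Y}$ only a predictor and a second moment.

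We write $m_Q(X_1)=\mathbb E_Q[Y|X_1]$. The subscript $Q$ is omitted from expectations that are constant over $\mathcal F$.

### 3.3 Goals

The worst-case risk and the minimax risk are

$$W_\lambda(\rho)=\sup_{Q\in\mathcal F}\mathbb E_Q[\ell_\lambda(Y,\rho(X_1))],\qquad V_\lambda=\inf_\rho W_\lambda(\rho).$$

For the loss $\ell_\theta$ we write $W_\theta$ and $V_\theta$. We seek one $\rho$ with $W_\lambda(\rho)=V_\lambda$ for every $\lambda$, and a way to approach this guarantee from finite data.

## 4. Single-Domain Regression

Let $q(x_2,\cdot)$ be the left-continuous quantile function of $Y$ given $X_2=x_2$. For a set $S$ of values of $X_1$, define

$$H(S)=\mathbb E\int_0^{\mathbb P(X_1\in S|X_2)}q(X_2,u)\,du .$$

This is the label mass that $S$ receives when, at each value of $X_2$, it is matched with the smallest labels. The following two theorems are proved in Appendix A.

**Theorem 1 (Universal minimax prediction).** *The set $\{m_Q:Q\in\mathcal F\}$ has a unique element $\rho^*$ of least $L^2$ norm. Choose $Q^*\in\mathcal F$ with $m_{Q^*}=\rho^*$. Then:*

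1. *For every $\lambda$, every $Q\in\mathcal F$ and every predictor $\rho$,*
$$\mathbb E_Q[\ell_\lambda(Y,\rho^*)]\le\mathbb E_{Q^*}[\ell_\lambda(Y,\rho^*)]\le\mathbb E_{Q^*}[\ell_\lambda(Y,\rho)]. \tag{3}$$
2. *For every $\lambda$, we have $W_\lambda(\rho^*)=V_\lambda=\int V_\theta\,\lambda(d\theta)$. For the squared error, $\rho^*$ is the only minimax predictor.*
3. *For every $\theta$,*
$$\mathbb E(\rho^*-\theta)_+=\max_S\{H(S)-\theta\,\mathbb P(X_1\in S)\}=\min_{Q\in\mathcal F}\mathbb E(m_Q-\theta)_+, \tag{4}$$
*and the maximum is attained at $S=\{\rho^*>\theta\}$.*

All the functions $m_Q$ have mean $\mathbb E[Y]$. Thus (4) says that $\rho^*$ lies below each of them in the convex order. Whatever the true distribution is, $X_1$ is at least as useful for every such loss as it is under $Q^*$.

The function $H$ involves conditional quantiles. For learning we need a description in terms of ordinary expectations. Suppose $Y\in[0,1]$ and $\theta\in[0,1]$. For a decision $s(x_1)\in\{0,1\}$ and an auxiliary function $t(x_2)\in[0,1]$, let

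$$C_\theta(s,t)=\mathbb E(Y-\theta)_+-(1-\theta)\mathbb E[s(X_1)]+\mathbb E\big(s(X_1)-t(X_2)\big)_++\mathbb E\big(t(X_2)-Y\big)_+. \tag{5}$$

Each term can be estimated from one of the training sets.

**Theorem 2 (Agreement form).** *Let $Y\in[0,1]$ and $\theta\in[0,1]$. For every predictor $\rho$,*

$$W_\theta(\rho)=\min_t C_\theta(\mathbb 1\{\rho>\theta\},t),\qquad\text{and hence}\qquad V_\theta=\min_{s,t}C_\theta(s,t).$$

*If $Y\in\{0,1\}$, then $t$ may be taken binary. In that case $\rho^*$ is the unique first component of the minimizers, over $[0,1]$-valued $\rho$ and $g$, of*

$$\mathbb E\big(\rho(X_1)-\tfrac12\big)^2+\mathbb E|\rho(X_1)-g(X_2)|+\mathbb E|g(X_2)-Y|. \tag{6}$$

We next examine some consequences and special cases.

### 4.1 When the Unobserved Domain Helps

Take $\rho$ constant in (3). It follows that $\rho^*$ is never worse than ignoring $X_1$, for any loss $\ell_\lambda$ and any $Q\in\mathcal F$. Taking $\theta=\mathbb E[Y]$ in (4) shows that $\rho^*$ is nonconstant if and only if

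$$H(S)>\mathbb E[Y]\,\mathbb P(X_1\in S)\quad\text{for some }S.$$

If this holds, a strict reduction in squared error is guaranteed. If it fails, no predictor guarantees an improvement for any Bregman loss.

### 4.2 Binary Labels

For binary labels, the identity $2x_+=|x|+x$ turns the minimax classification error into

$$2V_{1/2}=\min_{s,t}\big\{\mathbb P(s(X_1)\ne t(X_2))+\mathbb P(t(X_2)\ne Y)\big\}.$$

The familiar bound on a student's error, its disagreement with a teacher plus the teacher's error, is therefore exact in the worst case once the teacher is optimized. Problem (6) is a convex co-regularization problem with no tuning parameter. Its solution is minimax for the logarithmic loss and for all misclassification costs.

### 4.3 Gaussian Marginals

Let $(X_1,X_2)$ and $(X_2,Y)$ be standard bivariate normal, with correlations $r_1,r_2\ge0$. Put

$$r=r_1r_2-\sqrt{(1-r_1^2)(1-r_2^2)}.$$

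Applying the Cauchy–Schwarz inequality to the residuals given $X_2$ yields $\mathbb E_Q[X_1Y]\ge r$. Hence $\|m_Q\|_2\ge r_+$ for all $Q\in\mathcal F$. A jointly Gaussian member of $\mathcal F$ has correlation $r_+$ and attains this bound. Therefore

$$\rho^*(X_1)=r_+X_1 .$$

Transfer can be guaranteed exactly when $r_1^2+r_2^2>1$. By comparison, (1) gives $r_1r_2X_1$. When $r_1^2=r_2^2=1/3$, its worst-case squared error is $4/3$, while predicting zero has error $1$.

### 4.4 Thresholding the Minimax-Regret Estimator

Let $X_2$ be a fair bit. Given $X_2=1$, let $X_1=1$ and $Y=0$. Given $X_2=0$, let each of $X_1$ and $Y$ be Bernoulli with parameter $\gamma\in(0,1)$. Take $\theta=\gamma^2$.

Then $\rho_{\rm S}(1)=\gamma^2/(1+\gamma)<\theta$. Under the coupling with $Y=X_1$ on $\{X_2=0\}$, the estimator (1) misses every positive label. Thus $W_\theta(\rho_{\rm S})\ge(1-\gamma^2)\gamma/2$. The constant prediction $1$ shows that $V_\theta\le\gamma^2$. The ratio is unbounded as $\gamma\to0$.

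## 5. Single-Domain Regression with Finite Training Sets

With finite data, complexity must be limited in both domains. To see this, let $X_2$ be uniform on a very large set, and let $X_1=h(X_2)$ for a uniformly random binary function $h$. The alternatives $Y=X_1$ and $Y=1-X_1$ both have minimax risk zero. They are indistinguishable until a value of $X_2$ repeats.

We therefore fix a class $\mathcal A$ of binary functions of $x_1$, with VC dimension $d_1$, and a class $\mathcal B$ of $[0,1]$-valued functions of $x_2$, with pseudo-dimension $d_2$.

We access each class through an *oracle*. Given points $x^e$ and step functions $w_e$, it returns a member $h$ minimizing $\sum_e\int_0^{h(x^e)}w_e(u)\,du$. For a binary class this is weighted empirical classification.

**Theorem 3 (Learning one predictor for all losses).** *Let $Y\in[0,1]$, $n=\min\{U,L\}\ge3$ and $\delta\in(0,1)$. Put $\Lambda=(\log n)^3\log(n/\delta)$. There is an algorithm that returns a deterministic predictor $\hat\rho$ such that, with probability at least $1-\delta$,*

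$$W_\theta(\hat\rho)\le\inf_{s\in\mathcal A,\,t\in\mathcal B}C_\theta(s,t)+\varepsilon\qquad\text{for all }\theta\in[0,1], \tag{7}$$

*where, for an absolute constant $\kappa$,*

$$\varepsilon=\kappa\left(\sqrt{\frac{d_1+d_2+\Lambda}{U}}+\sqrt{\frac{d_2+\Lambda}{L}}\right).$$

*It uses polynomially many, in $U+L$, arithmetic operations, hypothesis evaluations and separate calls to the oracles for $\mathcal A$ and $\mathcal B$.*

*If the infimum in (7) equals $V_\theta$ for every $\theta$, then on the same event*

$$W_\lambda(\hat\rho)\le V_\lambda+\lambda([0,1])\,\varepsilon\qquad\text{for all measures }\lambda\text{ on }[0,1]. \tag{8}$$

Inequality (7) does not require the classes to be well specified, and the competing pair may change with $\theta$. The algorithm never searches $\mathcal A\times\mathcal B$ jointly. On finite alphabets we may take all functions. Then $d_1,d_2$ are the alphabet sizes, the oracles run in polynomial time, and (8) always applies.

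The algorithm, given in Appendix B, first finds a good pair $(s,t)$ for each threshold on a grid. These decisions need not be nested, so they need not be the level sets of any predictor. Sorting them would control only their total cost, whereas (7) concerns each threshold separately. Lemma B makes them nested while nearly preserving every individual cost.

The next result is proved in Appendix C.

**Theorem 4 (Lower bound).** *Let $d\ge2$ be even, let $X_1,X_2\in\{1,\dots,d\}$, and let $Y$ be binary. For every learning algorithm there is a distribution under which*

$$\mathbb E[W_{1/2}(\hat\rho)]-V_{1/2}\ge\frac1{32}\min\left\{1,\sqrt{\frac d{\min\{U,L\}}}\right\}.$$

Thus Theorem 3 is optimal up to a constant when $d_1=d_2\ge\Lambda$. In this range, protection against all couplings and all losses costs no more, in order, than learning one classifier from labeled data.

## 6. Training with Several Domains

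Labels may reach the test domain through several intermediate domains, or by several routes. We describe the training sets by a connected graph $G$ whose vertices are the domains and the label. An edge means that the joint distribution of its endpoints is known. In this section all variables take finitely many values.

For a joint distribution $P$, let $\mathcal F_G(P)$ consist of the distributions that agree with $P$ on every edge. Call $G$ *universal* for a type of label if, for all finite alphabets and every $P$ with such labels, some function of $X_1$ is minimax over $\mathcal F_G(P)$ for all Bregman losses. A path is *chordless* if no edge joins two of its nonconsecutive vertices.

**Theorem 5 (Classification of training designs).**

1. *$G$ is universal for binary labels if and only if it has exactly one chordless path from $X_1$ to $Y$.*
2. *$G$ is universal for real labels if and only if it has exactly one such path and that path has at most two edges.*
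3. *$G$ is universal for labels in $\mathbb R^2$ if and only if $X_1$ and $Y$ are adjacent.*

The proof is in Appendix D. In the universal cases only the training sets along the path matter. For binary labels the agreement form extends to that path, and Appendix B proves the learning guarantee for paths of any length.

The two tasks of [20] lie on opposite sides of this classification. For real labels, shared-representation regression is the only universal design without labels in the test domain, apart from irrelevant training sets. For binary labels, multi-domain regression from three pairwise marginals is the only obstruction: every graph with two chordless paths can simulate it.

## 7. Conclusion

When labels come from an unobserved domain, the compatible regression function of least norm is minimax for all Bregman losses. Its guarantees can be learned at nearly the supervised rate with single-domain oracles. Theorem 5 identifies all pairwise designs in which such a predictor always exists. We have not determined whether the term $\log^4 n$ can be removed, or the sharp rate when $d_1$ and $d_2$ differ greatly.

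## Appendix A. Proof of Theorems 1 and 2

We start with the stacked coupling, as in [4].

**Lemma A.** *For all $Q\in\mathcal F$ and all $S$, we have $\mathbb E_Q[Y\mathbb 1\{X_1\in S\}]\ge H(S)$. For every $\rho$ there is $Q_\rho\in\mathcal F$ that gives equality for all the sets $\{\rho>\theta\}$.*

*Proof.* Condition on $X_2$, and let $\pi=\mathbb P(X_1\in S|X_2)$. If $0<\pi<1$, put $t=q(X_2,\pi)$ in the inequality

$$Y\mathbb 1\{X_1\in S\}\ge t\,\mathbb 1\{X_1\in S\}-(t-Y)_+ .$$

The right side has conditional mean $\int_0^\pi q(X_2,u)\,du$. The cases $\pi\in\{0,1\}$ are immediate. This proves the first assertion.

For the second, write $\pi(x_2,\theta)=\mathbb P(\rho(X_1)>\theta|X_2=x_2)$, and define $\pi^-$ in the same way with $\ge$ in place of $>$. Given $(X_1,X_2)$, draw $R$ uniformly between $\pi(X_2,\rho(X_1))$ and $\pi^-(X_2,\rho(X_1))$. This randomized rank is uniform on $(0,1)$ given $X_2$. For each $\theta$, almost surely,

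$$\{\rho(X_1)>\theta\}=\{R<\pi(X_2,\theta)\}. \tag{9}$$

Setting $Y=q(X_2,R)$ defines $Q_\rho\in\mathcal F$, and (9) gives equality. ∎

**Existence of $\rho^*$.** The set $\mathcal F$ is convex, tight and weakly closed, and hence weakly compact. For $f\in L^2(F_{X_1})$, the map $Q\mapsto\mathbb E_Q[Yf(X_1)]$ is continuous on $\mathcal F$. To see this, truncate $Y$ and approximate $f$ in $L^2$ by bounded continuous functions. By the Cauchy–Schwarz inequality, the resulting error is small uniformly over $\mathcal F$.

Therefore $\{m_Q\}$ is convex and weakly compact in $L^2$. It has a unique element $\rho^*$ of least norm, and

$$\mathbb E[(m_Q-\rho^*)\rho^*]\ge0\qquad\text{for all }Q\in\mathcal F. \tag{10}$$

**Claim 1 of Theorem 1.** Let $Q'=Q_{\rho^*}$ and $h=\rho^*-m_{Q'}$. By Lemma A,

$$D(\theta):=\mathbb E[h\,\mathbb 1\{\rho^*>\theta\}]=\mathbb E_{Q^*}[Y\mathbb 1\{\rho^*>\theta\}]-H(\{\rho^*>\theta\})\ge0 .$$

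We have $\mathbb E[h]=0$ and $a=\int(\mathbb 1\{a>\theta\}-\mathbb 1\{\theta<0\})\,d\theta$ for every real $a$. Since $\mathbb E|h\rho^*|<\infty$, Fubini's theorem and (10) give

$$\int D(\theta)\,d\theta=\mathbb E[h\rho^*]\le0 .$$

Thus $D=0$ almost everywhere. It is right-continuous, so it vanishes everywhere. Using Lemma A again, for all $\theta$ and $Q$,

$$\mathbb E_{Q^*}[Y\mathbb 1\{\rho^*>\theta\}]=H(\{\rho^*>\theta\})\le\mathbb E_Q[Y\mathbb 1\{\rho^*>\theta\}]. \tag{11}$$

By (2), every predictor satisfies

$$\mathbb E_Q[\ell_\theta(Y,\rho)]=\mathbb E(Y-\theta)_+-\mathbb E[(m_Q-\theta)\mathbb 1\{\rho>\theta\}].$$

For $\rho=\rho^*$, this is largest at $Q^*$ by (11). For $Q=Q^*$, it is smallest at $\rho^*$ by pointwise comparison. This proves (3) for each $\ell_\theta$. Tonelli's theorem extends it to $\ell_\lambda$.

**Claims 2 and 3.** By (3), $W_\lambda(\rho^*)=V_\lambda=\mathbb E_{Q^*}[\ell_\lambda(Y,\rho^*)]$, and the last expression equals $\int V_\theta\,\lambda(d\theta)$. A minimax predictor for the squared error must be optimal under $Q^*$, so it equals $\rho^*$.

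For all $S$ and $Q$,

$$H(S)-\theta\,\mathbb P(X_1\in S)\le\mathbb E[(m_Q-\theta)\mathbb 1\{X_1\in S\}]\le\mathbb E(m_Q-\theta)_+ .$$

By (11), both inequalities are equalities at $S=\{\rho^*>\theta\}$ and $Q=Q^*$. This proves (4). ∎

**Theorem 2.** Put $s=\mathbb 1\{\rho>\theta\}$. For $y\in[0,1]$ we have

$$\ell_\theta(y,\rho)=(y-\theta)_+-(1-\theta)s+(s-y)_+,\qquad (s-y)_+\le(s-t)_++(t-y)_+. \tag{12}$$

Hence $W_\theta(\rho)\le C_\theta(s,t)$ for every $t$.

Choose $t(x_2)=q(x_2,\pi(x_2,\theta))$, with $t=0$ where $\pi=0$ and $t=1$ where $\pi=1$. Under $Q_\rho$, (9) gives $Y\le t$ when $s=1$ and $Y\ge t$ when $s=0$. The inequality in (12) is then an equality. This $t$ is binary if $Y$ is.

Now let $Y$ be binary and $\rho\in[0,1]$. Since

$$(Y-\rho)^2+\tfrac14=(\rho-\tfrac12)^2+|\rho-Y|,$$

the objective (6) is at least the worst-case squared error plus $1/4$. Let $p=\mathbb P(Y=0|X_2)$. Under $Q_\rho$, almost surely,

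$$Y=\mathbb 1\{R>p\},\qquad \rho=\int_0^1\mathbb 1\{R<\pi(X_2,\theta)\}\,d\theta .$$

The function $g=\int_0^1\mathbb 1\{p<\pi(X_2,\theta)\}\,d\theta$ therefore lies between $\rho$ and $Y$, and it gives equality. So minimizing (6) over $g$ yields exactly the worst-case squared error plus $1/4$. Claim 2 of Theorem 1 completes the proof. ∎

## Appendix B. Proof of Theorem 3

We prove the bound for a path $X_1,\dots,X_k,X_{k+1}=Y$, with $n_i$ examples of $(X_i,X_{i+1})$. Here $W_\theta$ is the worst case over distributions with these consecutive marginals.

A *tuple* $z=(t_1,\dots,t_k)$ consists of functions $t_i(x_i)\in[0,1]$, with $t_1$ binary. Set $t_{k+1}(y)=y$ and

$$c_\theta(z)=-(1-\theta)\mathbb E[t_1(X_1)]+\sum_{i=1}^k\mathbb E\big(t_i(X_i)-t_{i+1}(X_{i+1})\big)_+ .$$

Put $C_\theta(z)=\mathbb E(Y-\theta)_++c_\theta(z)$. Repeated use of (12) shows that $C_\theta(z)\ge0$ and

$$W_\theta(\rho)\le C_\theta(z)\qquad\text{whenever }t_1=\mathbb 1\{\rho>\theta\}. \tag{13}$$

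Let $\mathcal A_i$ be a class for $t_i$, of pseudo-dimension $d_i$. Put $d_{k+1}=0$, $n=\min_i n_i$ and

$$\Delta=\sum_{i=1}^k\sqrt{\frac{d_i+d_{i+1}+(\log n)^3\log(kn/\delta)}{n_i}} .$$

We show that, with probability at least $1-\delta$,

$$W_\theta(\hat\rho)\le\inf_{z\in\prod_i\mathcal A_i}C_\theta(z)+O(\Delta)\qquad\text{for all }\theta\in[0,1]. \tag{14}$$

All implied constants are absolute. The case $k=2$ is (7). Integrating (7) and using claim 2 of Theorem 1 gives (8).

Since $W_\theta\le1$, we may assume that $n$ exceeds an absolute constant. Choose $N=2^J$ with $\sqrt n\le N<2\sqrt n$, and let $\theta_j=(j-1)/N$ for $1\le j\le N$. Divide each training set into three equal parts, and divide the third part into $J$ equal blocks, discarding remainders.

### B.1 Fitting Each Threshold

We use the Lovász extension [16] and solve the resulting game by no-regret play [7]. For a function $t$, let $\bar t(x,u)=\mathbb 1\{t(x)>u\}$, where $0\le u<1$. Let $g_i$ range over the convex hull of $\{\bar t:t\in\mathcal A_i\}$, and set $g_{k+1}(y,u)=\mathbb 1\{y>u\}$. Define

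$$\bar c_\theta(g)=\int_0^1\Big(-(1-\theta)\mathbb E[g_1(X_1,u)]+\sum_{i=1}^k\mathbb E\big(g_i(X_i,u)-g_{i+1}(X_{i+1},u)\big)_+\Big)\,du .$$

Then $\bar c_\theta(\bar z)=c_\theta(z)$. Let $\tilde c_\theta$ be the empirical version of $\bar c_\theta$ on the first parts of the training sets.

For fixed $u$, the class $\{\bar t(\cdot,u):t\in\mathcal A_i\}$ has VC dimension at most $d_i$. Its Rademacher average on $m$ points is therefore $O(\sqrt{d_i/m})$. Taking convex hulls and composing with the $1$-Lipschitz map $x\mapsto x_+$ increase such averages by at most a constant factor [3, Section 3]. Apply symmetrization for each $u$, integrate over $u$, and then apply the bounded differences inequality. With probability at least $1-\delta/3$,

$$\sup_{\theta,g}|\tilde c_\theta(g)-\bar c_\theta(g)|=O(\Delta). \tag{15}$$

Fix $\theta=\theta_j$. Since $x_+=\max_{0\le\sigma\le1}\sigma x$, we can write $\tilde c_\theta(g)=\max_\sigma\Psi(g,\sigma)$. Here $\sigma$ consists of one function $\sigma_{i,e}(u)\in[0,1]$ for each example $e$ of each training set $i$. The function $\Psi$ is affine in each argument and is a sum of terms involving one $g_i$ each. For fixed $\sigma$, it is minimized by one oracle call per class.

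Use the Hilbert norm $\|\sigma\|^2=\sum_i\operatorname{avg}_e\int_0^1\sigma_{i,e}^2\,du$. In this norm, both the diameter of the feasible set and the gradient of $\Psi$ in $\sigma$ are at most $\sqrt k$. Projected gradient ascent with step $T^{-1/2}$ therefore has regret at most $k\sqrt T$ over $T$ rounds [24].

Run it from $\sigma^1=0$ for $T=k^2n$ rounds, answering each $\sigma^r$ with a best response $z^r\in\prod_i\mathcal A_i$. Projection is pointwise clipping, so each $\sigma_{i,e}^r$ is a step function with $O(T)$ pieces. The average $g=T^{-1}\sum_r\bar z^r$ satisfies

$$\tilde c_\theta(g)\le\frac1T\sum_r\Psi(\bar z^r,\sigma^r)+\frac1{\sqrt n}\le\inf_{z\in\prod_i\mathcal A_i}\tilde c_\theta(\bar z)+\frac1{\sqrt n}. \tag{16}$$

To round $g$, let $z^{(r)}$ be the tuple whose $i$th component is, at each point, the $r$th largest of $t_i^1,\dots,t_i^T$. Then $\bar t_i^{(r)}=\mathbb 1\{Tg_i\ge r\}$. For integers $0\le a,b\le T$,

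$$(a-b)_+=\sum_{r=1}^T\big(\mathbb 1\{a\ge r\}-\mathbb 1\{b\ge r\}\big)_+ .$$

It follows that $\bar c_\theta(g)=T^{-1}\sum_r c_\theta(z^{(r)})$.

Choose the empirically best $z^{(r)}$ on the second parts of the training sets, and call it $z_j$. Apply Hoeffding's inequality to all $NT$ candidates, and combine it with (15) and (16). With probability at least $1-2\delta/3$,

$$c_{\theta_j}(z_j)\le\inf_{z\in\prod_i\mathcal A_i}c_{\theta_j}(z)+O(\Delta)\qquad\text{for all }j. \tag{17}$$

### B.2 Merging Two Chains

Tuples form a distributive lattice under pointwise maximum $\vee$ and minimum $\wedge$. Its top element is $\top=(1,\dots,1)$. A convex function of a difference is submodular, so

$$c_\theta(z\vee z')+c_\theta(z\wedge z')\le c_\theta(z)+c_\theta(z').$$

Moreover, $c_{\theta'}(z)-c_\theta(z)=(\theta'-\theta)\mathbb E[t_1]$. Hence

$$c_\theta(z')-c_\theta(z)\le c_{\theta'}(z')-c_{\theta'}(z)\qquad\text{if }z\le z'\text{ and }\theta\le\theta'. \tag{18}$$

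Two chains can generate exponentially many lattice elements, and estimating the cost of all of them would require too many examples. The next lemma uses only quadratically many values. Its error does not grow with the length of the chains.

**Lemma B (Merging from noisy values).** *Let $c$ be submodular on a distributive lattice with top $\top$. Let $\mathcal P$ and $\mathcal R$ be finite chains containing $\top$, given as ordered lists. Suppose we know $\eta>0$ and numbers $\hat c(a,b)$ with*

$$|\hat c(a,b)-c(a\wedge b)|\le\eta\qquad(a\in\mathcal P,\ b\in\mathcal R).$$

*Then we can compute, in time polynomial in the lengths of the lists, a lattice expression $v$ such that*

$$c(a\vee v)\le c(a)+4\eta\quad(a\in\mathcal P),\qquad c(b\wedge v)\le c(b)+4\eta\quad(b\in\mathcal R).$$

*Proof.* Comparisons within a chain refer to the order of its list. A *word* is a nonempty sequence $w=(a_1,b_1)\cdots(a_p,b_p)$ with $a_1\le\dots\le a_p$ in $\mathcal P$ and $b_1\ge\dots\ge b_p$ in $\mathcal R$. Define

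$$v(w)=\bigvee_{l=1}^p(a_l\wedge b_l),\qquad \Phi(w)=\sum_{l=1}^p\big[\hat c(a_l,b_l)+\eta\big]-\sum_{l=1}^{p-1}\big[\hat c(a_l,b_{l+1})-\eta\big].$$

By distributivity, the meet of $a_1\wedge b_1$ with the join of the remaining terms is $a_1\wedge b_2$. Submodularity and induction on $p$ give

$$c(v(w))\le\Phi(w). \tag{19}$$

Repeating a letter increases $\Phi$ by $2\eta$. Minimizing $\Phi$ is therefore a shortest path problem in an acyclic graph on $\mathcal P\times\mathcal R$. Let $w$ be a minimizer, and put $v=v(w)$.

Take $a\in\mathcal P$. If $a\ge a_p$, then $a\vee v=a$. Otherwise let $l$ be the first index with $a\le a_l$, and form the words

$$w^-=(a_1,b_1)\cdots(a_{l-1},b_{l-1})(a,b_l),\qquad w^+=(a,\top)(a_l,b_l)\cdots(a_p,b_p).$$

We have $v(w^+)=a\vee v$. The two new occurrences of $\hat c(a,b_l)$ cancel, leaving

$$\Phi(w^-)+\Phi(w^+)=\Phi(w)+\hat c(a,\top)+3\eta .$$

Since $\Phi(w^-)\ge\Phi(w)$, inequality (19) gives $c(a\vee v)\le\Phi(w^+)\le c(a)+4\eta$.

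Now take $b\in\mathcal R$. If $b\ge b_1$, then $b\wedge v=v$, and comparison with the one-letter word $(\top,b)$ gives $c(v)\le c(b)+2\eta$. Otherwise let $l$ be the last index with $b\le b_l$, and form

$$w^-=(a_l,b)(a_{l+1},b_{l+1})\cdots(a_p,b_p),\qquad w^+=(a_1,b_1)\cdots(a_l,b_l)(\top,b).$$

This time $v(w^-)=b\wedge v$ and

$$\Phi(w^-)+\Phi(w^+)=\Phi(w)+\hat c(\top,b)+3\eta .$$

Since $\Phi(w^+)\ge\Phi(w)$, we obtain $c(b\wedge v)\le c(b)+4\eta$. ∎

### B.3 Constructing the Predictor

Start with the $N$ one-element groups $z_1,\dots,z_N$. In each of $J$ rounds, merge adjacent groups in pairs. We maintain that the tuples in each group are nonincreasing in $j$.

To merge two groups, let $\mathcal P$ be the one with smaller thresholds and $\mathcal R$ the other, and adjoin $\top$ to both. Apply Lemma B to $c_{\theta^\circ}$, where $\theta^\circ$ is the largest threshold of the first group. Replace $z_j$ by $z_j\vee v$ in the first group and by $z_j\wedge v$ in the second. The combined group is nonincreasing. By (18) and Lemma B, each cost $c_{\theta_j}(z_j)$ rises by at most $4\eta$.

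A round needs at most $N^2$ values, which we estimate on its own fresh blocks. The tuples involved depend only on earlier data. By Hoeffding's inequality, with probability at least $1-\delta/3$, all estimates in all rounds are accurate to within an explicit

$$\eta=O\Big(\sum_i\sqrt{J\log(kn/\delta)/n_i}\Big).$$

The total increase of each cost is at most $4J\eta=O(\Delta)$. The final tuples thus satisfy both (17) and $z_1\ge\dots\ge z_N$.

Let $s_j$ be the first component of $z_j$, and set $\hat\rho=N^{-1}\sum_j s_j$. This function is a circuit of polynomial size in members of $\mathcal A_1$. For $\theta\in[\theta_j,\theta_j+1/N)$, nestedness gives $\mathbb 1\{\hat\rho>\theta\}=s_j$. Also $|c_\theta-c_{\theta_j}|\le1/N\le\Delta$. Now (13) and (17) give (14) for $\theta<1$. At $\theta=1$ the loss of $\hat\rho$ is zero. ∎

## Appendix C. Proof of Theorem 4

We use the standard hypercube construction. Let $n=\min\{U,L\}$ and $\gamma=\frac18\min\{1,\sqrt{d/n}\}$. Let $X_1$ be uniform. For $\omega\in\{-1,1\}^{d/2}$, set

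$$\mathbb P(Y=1|X_1=2j-1)=\tfrac12+\gamma\omega_j,\qquad \mathbb P(Y=1|X_1=2j)=\tfrac12-\gamma\omega_j .$$

Take $X_2=X_1$ if $L\le U$, and $X_2=Y+1$ otherwise. In both cases $\mathcal F$ is a singleton. One training set is equivalent to $n$ examples of $(X_1,Y)$, and the distribution of the other does not depend on $\omega$.

Changing one sign of $\omega$ changes the data distribution by at most $32n\gamma^2/d\le1/2$ in relative entropy. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\omega$, the decision $\mathbb 1\{\hat\rho>1/2\}$ at each point therefore differs from the optimal decision with probability at least $1/4$. Each such point adds $\gamma/d$ to the risk under $\ell_{1/2}$. The average excess risk is at least $\gamma/4$. ∎

## Appendix D. Proof of Theorem 5

### D.1 Sufficiency

Suppose that $X_1,\dots,X_k,X_{k+1}=Y$ is the only chordless path, after relabeling. Let $D$ be a connected component of the rest of $G$. If $D$ were adjacent to $X_i$ and $X_j$ with $j\ge i+2$, some path from $X_1$ to $Y$ would avoid $X_{i+1}$. A shortest such path would be a second chordless path. So the neighbors of $D$ lie within two consecutive vertices.

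Any distribution on the path with the correct consecutive marginals now extends to a member of $\mathcal F_G(P)$. We simply draw each component from its conditional distribution under $P$ given its neighbors. It suffices, then, to treat the path.

If $k=1$, the regression function is known and is optimal for every Bregman loss. If $k=2$ and $Y$ is real, Theorem 1 applies. For binary $Y$ and general $k$, we use a flow argument of the type in [17].

Form a layered network with a node $(i,x)$ for each value $x$ of $X_i$ of positive probability. Give the arc from $(i,x)$ to $(i+1,x')$ capacity $p_i(x,x')=P(X_i=x,X_{i+1}=x')$. A compatible $Q$ defines

$$f_i(x,x')=Q(X_i=x,\ X_{i+1}=x',\ Y=0).$$

This flow satisfies $0\le f\le p$ and is conserved in layers $2,\dots,k$. On the last arcs, $f_k(x,0)=p_k(x,0)$ and $f_k(x,1)=0$. Conversely, every such flow comes from a compatible $Q$: decompose $f$ and $p-f$ into paths, and add the two decompositions. The regression function is

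$$m_Q(x)=1-\frac{\sum_{x'}f_1(x,x')}{P(X_1=x)} .$$

Choose $Q^*$ minimizing $\mathbb E[m_Q^2]$, with flow $f$ and regression function $\rho^*$. On layers $1,\dots,k$, form the residual graph. It has a forward arc where $f<p$ and a backward arc where $f>0$. Pushing flow along a residual path from $(1,x)$ to $(1,x')$ changes the objective at rate $2(\rho^*(x')-\rho^*(x))$. Optimality therefore gives $\rho^*(x')\ge\rho^*(x)$ whenever such a path exists.

Fix $\theta$. Let $t_i$ indicate the nodes of layer $i$ reachable from $\{(1,x):\rho^*(x)>\theta\}$, and put $z=(t_1,\dots,t_k)$. Then $t_1=\mathbb 1\{\rho^*>\theta\}$. An arc with $t_i=1$ and $t_{i+1}=0$, where $i<k$, has $f=p$, so $Y=0$ on it under $Q^*$. An arc with $t_i=0$ and $t_{i+1}=1$ has $f=0$, so $Y=1$ on it.

Consequently the sequence $t_1(X_1),\dots,t_k(X_k),Y$ is monotone, $Q^*$-almost surely. The triangle inequalities behind (13) are then equalities, and

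$$W_\theta(\rho^*)\le C_\theta(z)=\mathbb E_{Q^*}[\ell_\theta(Y,\rho^*)].$$

Since $\rho^*$ is the regression function under $Q^*$, we obtain (3) for every $\theta$, and then for every $\lambda$. We also obtain $V_\theta=\min_z C_\theta(z)$. Thus (14) applies with the true minimax risk whenever the classes contain optimal tuples.

### D.2 Necessity

We use the following instance of the maximum entropy principle [11]. Let $\phi$ be differentiable and strictly convex, and let $m_\phi$ minimize $\mathbb E[\phi(m_Q)]$ over the compatible regression functions. Then $m_\phi$ is the unique minimax predictor for the Bregman loss of $\phi$. Indeed, its risk under $Q$ is

$$\mathbb E[\phi(Y)]-\mathbb E[\phi(m_\phi)]-\mathbb E[\nabla\phi(m_\phi)^T(m_Q-m_\phi)].$$

The last expectation is nonnegative by optimality. It vanishes when $m_Q=m_\phi$, and under such a $Q$ every other predictor has strictly larger risk.

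It is therefore enough, in each remaining case, to find two functions $\phi$ with different minimizers.

**Two chordless paths.** Let $\Pi$ and $\Pi'$ be distinct chordless paths from $X_1$ to $Y$. Some vertex $v$ of $\Pi$ is not on $\Pi'$, because the vertices of $\Pi'$ support no other such path. Since $\Pi$ is chordless, $v$ and the vertices outside $\Pi$ together separate $X_1$ from $Y$.

Take a minimal separating subset $Z$ of these vertices. It contains $v$ and a vertex $v'\ne v$ of $\Pi'$. Let $D_1$ and $D_Y$ be the components of $G-Z$ containing $X_1$ and $Y$. By minimality, both $v$ and $v'$ have neighbors in both components.

Let $A,B$ be independent fair bits, and let $P(Y=1|A,B)=(1+A+B)/5$. Set every variable in $D_1$ equal to $(A,B)$, and every variable in $D_Y$ equal to $Y$. Set $v=A$ and $v'=B$, and make all other variables constant.

The edge marginals enforce these identities. No edge joins $D_1$ to $D_Y$, so the only other constraints are the distributions of $(A,B)$, $(A,Y)$ and $(B,Y)$. Hence the compatible regression functions are

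$$m_Q=\frac{1+A+B}{5}+\tau(-1)^{A+B},\qquad -\tfrac15\le\tau\le\tfrac25 .$$

For $\phi(a)=a^2$ the minimizer is $\tau=0$. For $\phi(a)=|a|^3$, the derivative in $\tau$ is proportional to $2/25+16\tau/5$, so the minimizer is $\tau=-1/40$. This excludes universality for binary and real labels. For labels in $\mathbb R^2$, append a zero coordinate to $Y$ and add $a_2^2$ to $\phi$.

**One chordless path with at least three edges, and real labels.** Make variables off the path constant, and set those after $X_3$ equal to $Y$. Let $X_1$ be uniform on $\{1,2,3\}$, and toss an independent fair coin.

- On heads, set $X_2=X_3=X_1+1$, and let $Y=0,3,1$ when $X_1=1,2,3$, respectively.
- On tails, set $X_2=\mathbb 1\{X_1=3\}$ and $X_3=\mathbb 1\{X_1=1\}$, and let $Y=1,0,2$, respectively.

Each of $X_2$ and $X_3$ reveals the coin, and the distribution on heads is determined by the marginals. On tails, $X_1=3$ forces $Y\in\{0,2\}$. Let $\tau\in[0,1]$ be the conditional probability of $Y=0$ in that case.

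Given $X_2=0$, the label then takes the values $0,1,2$ with probabilities $(1-\tau)/2$, $1/2$, $\tau/2$. It may be coupled arbitrarily with the uniform variable $X_1\in\{1,2\}$, so its mean given $X_1=1$ ranges over $[\tau,1+\tau]$. Combining heads and tails, the compatible regression functions are

$$2m_Q=(1+\tau-\sigma,\ 3+\tau+\sigma,\ 3-2\tau),\qquad \sigma,\tau\in[0,1].$$

The sum of squares is smallest at $(\sigma,\tau)=(0,1/3)$, where this vector is $(4/3,\,10/3,\,7/3)$. At that point the sum of cubes has derivative $6$ in $\tau$, so its minimizer is different.

**One chordless path with at least two edges, and labels in $\mathbb R^2$.** Make variables off the path constant, and set those after $X_2$ equal to $Y$. Let $X_1$, $\xi$ and a coin be independent fair bits. On heads, set $X_2=X_1$ and $Y=(0,X_1)$. On tails, set $X_2=2$ and $Y=(\xi,0)$.

The mean of $m_Q$ is fixed, and $m_Q(1)-m_Q(0)=(\tau,1/2)$, where $\tau$ ranges over $[-1/2,1/2]$. For $\phi(a)=a_1^2+a_2^2+\beta a_1a_2$ with $\beta\in\{0,1\}$, the minimizer is $\tau=-\beta/4$. The two minimax predictors differ. ∎
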